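# Containing Cascades on Arbitrary Contact Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Networked restless bandits model public health interventions whose effects spread by an independent cascade. When the cascade carries a benefit, submodularity justifies greedy action selection. When it carries the disease, submodularity fails, and the best published guarantee for vaccination or distancing on general graphs loses a factor $n^{2/3}$ in both budget and infections. This paper gives a polynomial-time algorithm for every undirected network. For any $K$ between $\operatorname{polylog} n$ and $n$, it enlarges the budget by a factor $(\log n)^{O(\log n/\log K)}$. Its expected outbreak is within $1+\varepsilon$ of the optimum for a disease $K$ times as transmissible. Both factors can be $2^{O(\sqrt{\log n\log\log n})}$ at once. Under the randomized Exponential Time Hypothesis, this trade-off is optimal up to a $\log\log n$ factor in the exponent. The main tool is a low-diameter decomposition for bond percolation on arbitrary graphs. Symmetric contact is essential: on directed networks, the guarantee would imply $\mathsf{NP}\subseteq\mathsf{BPP}$.

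## 1 Introduction

A health authority with few vaccines must decide whom to protect before it knows which contacts will transmit. Zhang, Sun and Wang (2025) bring such network effects into restless multi-armed bandits. In each timestep of their model, the planner acts on $k$ nodes, the nodes change state independently, and an independent cascade runs on an undirected graph. Their hill-climbing rule relies on the cascade spreading the *desirable* state.

In the epidemics that motivate the model, the cascade spreads infection and the planner must block it. The number of people saved is then not submodular: if two routes lead into a community, closing one may achieve nothing. Even a single timestep is poorly understood. When transmission is certain, constant-factor bicriteria algorithms have been known since Hayrapetyan et al. (2005). For uncertain transmission, Babay et al. (2022) describe the complexity as generally open. Their strong guarantees require either a very large minimum cut or polynomially many transmission paths in expectation.

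We give an algorithm that assumes nothing about the graph, the transmission probabilities or the costs. It uses resource augmentation: the benchmark faces a more transmissible disease. Theorem 1 bounds the extra budget needed as a function of this slack. A polylogarithmic slack brings the budget factor down to $n^\delta$, and a slack of $n^\delta$ makes it polylogarithmic.

The algorithm rests on a structural theorem. Classical low-diameter decompositions cut a known graph into pieces of small diameter. Theorem 2 does this for a random graph *before the graph is drawn*, measuring diameter in a denser sample.

We then show that the trade-off is nearly the best possible (Theorem 3) and that it fails for directed networks (Theorem 4).

## 2 Related Works

**Networked bandits.** Restless bandits are due to Whittle (1988). Zhang et al. (2025) couple the arms through the independent cascade model of Kempe, Kleinberg and Tardos (2003). We study action selection for one timestep of such a model when the cascade is harmful and the action is immunization.

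**Epidemic containment.** The closest work is Babay et al. (2022). For edge removal they prove three bicriteria bounds:

- constant factors for unit costs and uniform probability $p$, when $p$ times the minimum cut is at least $9\ln n$;
- $(O(\log n),1+\varepsilon)$ when the expected number of open paths is polynomial;
- $(O(n^{2/3}),O(n^{2/3}))$ in general.

Some of these extend to vertex removal. We use their sample-average linear program, and our contribution is its rounding. Xie et al. (2023) study the complexity of vertex blocking and give greedy heuristics.

**Decompositions and percolation.** We use the padded partitions of Călinescu, Karloff and Rabani (2005) and Fakcharoenphol, Rao and Talwar (2004). Shrinking sets of centers are familiar from Thorup and Zwick (2005). Counting minimal witnesses in a denser sample is in the spirit of Alweiss et al. (2021) and Park and Pham (2024). Our second-moment estimate is a tree-graph bound in the style of Aizenman and Newman (1984).

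**Hardness constructions.** Theorem 3 adapts a length-bounded cut gadget of Baier et al. (2010). It amplifies the gap by substitution, as in Karger, Motwani and Ramkumar (1997).

## 3 Problem Setting

### 3.1 Independent Cascade

Let $G=(V,E)$ be undirected, with $n$ vertices. Each edge $e$ is *open* independently with probability $p_e$, and $\omega$ is the set of open edges. The initially infected set $I$ is independent of $\omega$ and may have any efficiently samplable distribution. For example, it may be a fixed source or the outcome of independent arm transitions.

Vaccinating $F\subseteq V$ deletes those vertices. A vertex is infected if an open path avoiding $F$ joins it to $I$. Given weights $w_v\in[0,1]$, let $\mathrm{Inf}(F)$ be the expected infected weight. Let $\mathrm{Inf}_K(F)$ be the same quantity with probabilities $\min(1,Kp_e)$.

### 3.2 Containment Problem Formulation

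Given costs $c_v\in[0,\infty]$ and a budget $k$, put
$$\mathrm{OPT}_K=\min\{\mathrm{Inf}_K(F):c(F)\le k\}.$$

**Definition 1.** An *$(\alpha,\beta,K)$-approximation* returns a random set $F$ with
$$\mathbb E\,c(F)\le\alpha k,\qquad \mathbb E\,\mathrm{Inf}(F)\le\beta\,\mathrm{OPT}_K+1/n.$$

Edge removal is a special case. Subdivide each edge $e$ by a removable vertex of weight zero, give the two halves probabilities $p_e$ and $1$, and give the original vertices infinite cost.

Throughout, logarithms are binary and $n$ is sufficiently large.

## 4 Methodology

**Theorem 1 (Containment).** *There is an absolute constant $C_0$ such that, for every fixed $\varepsilon\in(0,1]$ and every integer $K$ with $\log^{C_0}n\le K\le n$, Algorithm 1 is a polynomial-time $(8\alpha_K/\varepsilon,\,1+\varepsilon,\,K)$-approximation, where*
$$\alpha_K=(\log n)^{C_0\log n/\log K}.$$

The full proof is in Appendix A.6.

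> **Algorithm 1: Containment by hub elimination**
>
> 1. Solve the sample-average linear program for probabilities $\min(1,Kp_e)$. Scale its solution to integer vertex lengths $x_v$.
> 2. Compute the metric $d$ of Lemma 1.
> 3. Set $T=V$, and set $F_\rho=\{v:x_v\ge\rho\}$ for each power of two $\rho<n^2$.
> 4. Update $T$ and the sets $F_\rho$ by Lemma 5, for $O(\log n/\log K)$ rounds.
> 5. Return $F_D$ for a power of two $D\in[\varepsilon n^2/8,\varepsilon n^2/4]$.

### 4.1 A Low-Diameter Decomposition for Percolation

Give the edge $uv$ length $x_u+x_v$. Write $\omega^m$ for the union of $\omega$ and $m-1$ further independent copies of it.

**Theorem 2 (Decomposition).** *Let $K$ be as in Theorem 1, let $x\in\{0,\dots,n^2\}^V$, and let $D\in[1,n^2)$ be a power of two. In polynomial time one can sample a set $F\supseteq\{v:x_v\ge D\}$, independently of the percolation, such that:*

1. *$\Pr[v\in F]\le\alpha_Kx_v/D$ for every $v$;*
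2. *with probability at least $1-n^{-5}$, any two vertices joined by a path of $\omega$ avoiding $F$ are at distance at most $D$ in $\omega^K$.*

*Proof sketch.* (Full proof in Appendices A.1–A.5.) We first record all reliable connections in a deterministic metric $d$. With high probability $\omega^K$ realizes these distances, while a sparser sample rarely beats any one of them. The probability of a shortcut is then comparable to the expected number of its minimal witnesses.

We maintain a set $T$ of *hubs*, together with cuts at every scale that work for all paths staying away from the hubs. Initially every vertex is a hub. Each round shrinks $T$ by a factor $K^{\Omega(1)}$ and multiplies the cost by $\operatorname{polylog}n$.

The new hubs cover the places from which many old hubs are reachable. Elsewhere we draw a random boundary and apply progressively finer old cuts as we approach it. An open path can cross the boundary only through a rare event, and long chains of such events are unlikely. ∎

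**Intuition.** The difficulty is deciding which vertices are near the boundary. A vertex far from every hub in $d$ can still help to connect two hubs through unlikely edges. Cutting it on behalf of every such pair would cost too much. Lemma 4 shows that each vertex needs only *one owner*. If a vertex were important to two distant hubs, their paths could be recombined into a shortcut between those hubs, and shortcuts are rare. This recombination needs undirected edges.

### 4.2 Optimality of the Trade-Off

**Theorem 3 (Lower bound).** *Assume the randomized Exponential Time Hypothesis. There is $c>0$ such that, for every efficiently computable integer $K=K(n)\in[\log n,n^c]$, there is no polynomial-time $(n^{c/\log K},n^{1/3},K)$-approximation.*

*Proof sketch.* (Full proof in Appendix A.7.) We encode vertex cover in a network whose constant cost gap survives multiplying all probabilities by $K$. Substituting the network into itself $\Theta(\log n/\log K)$ times multiplies the gaps. ∎

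**Theorem 4 (Directed networks).** *Unless $\mathsf{NP}\subseteq\mathsf{BPP}$, there is $c>0$ such that, for every fixed $\varepsilon>0$, the directed problem has no polynomial-time $(2^{\log^{1-\varepsilon}n},n^c,n^c)$-approximation.*

*Proof sketch.* (Full proof in Appendix A.8.) In a directed network, many transmission channels can share the same vertices with almost no interference. This encodes the label cut problem. ∎

## 5 Results & Discussion

### 5.1 The Budget–Transmissibility Trade-Off

The table shows the budget factor for small fixed $\delta>0$ and infection factor $1+\varepsilon$.

| Slack $K$ | Achievable (Theorem 1) | Necessary (Theorem 3) |
|---|---|---|
| $\log^{C_0/\delta}n$ | $O(n^\delta)$ | $n^{\Omega(\delta/\log\log n)}$ |
| $2^{\sqrt{\log n\log\log n}}$ | $2^{O(\sqrt{\log n\log\log n})}$ | $2^{\Omega(\sqrt{\log n/\log\log n})}$ |
| $n^\delta$ | $\log^{O(1/\delta)}n$ | $2^{\Omega(1/\delta)}$ |

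In particular, the smallest achievable value of $\max(\alpha,K)$ is $2^{\tilde\Theta(\sqrt{\log n})}$, under the hypothesis of Theorem 3.

### 5.2 Guarantees Without Slack

**Corollary 1.** *Fix any instance and multiply its probabilities by $n^{-t}$. For all $t\in[0,1]$ outside a set of measure $(\log n)^{-1/4}$, Algorithm 1 gives an $(n^{o(1)},n^{o(1)},1)$-approximation.*

*Proof.* Take $K$ from the middle row of the table and write $K=n^b$. For real $t$, let $g(t)$ be $\log(\mathrm{OPT}_1+1/n)$ for the probabilities $\min(1,n^{-t}p_e)$. This function is nonincreasing, and its range has length at most $3\log n$. Hence
$$\int_0^1\big(g(t-b)-g(t)\big)\,dt\le3\log K.$$
By Markov's inequality, the integrand is at most $3(\log n)^{1/4}\log K=o(\log n)$ outside the stated set. Apply Theorem 1. ∎

### 5.3 Limitations

The exceptional set in Corollary 1 may contain the epidemic threshold, so the worst-case bound without slack is not improved. The results concern one cascade, not the full discounted control problem. The constants are large, and we make no claim about practical running time.

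## 6 Conclusion & Future Work

Containment on every undirected network can be approximated with subpolynomial slack in budget and transmissibility, and the trade-off between the two is determined up to a $\log\log n$ factor in the exponent. It remains open to remove that factor and to decide whether a constant slack suffices for a budget factor $n^\delta$. Another direction is to extend the decomposition to repeated cascades, where time gives the network a direction.

## References

- M. Aizenman, C. Newman. Tree graph inequalities and critical behavior in percolation models. *J. Stat. Phys.*, 1984.
- R. Alweiss, S. Lovett, K. Wu, J. Zhang. Improved bounds for the sunflower lemma. *Ann. Math.*, 2021.
- A. Babay, M. Dinitz, A. Srinivasan, L. Tsepenekas, A. Vullikanti. Controlling epidemic spread using probabilistic diffusion models on networks. arXiv:2202.08296, 2022.
- G. Baier et al. Length-bounded cuts and flows. *ACM Trans. Algorithms*, 2010.
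- J. van den Berg, H. Kesten. Inequalities with applications to percolation and reliability. *J. Appl. Probab.*, 1985.
- G. Călinescu, H. Karloff, Y. Rabani. Approximation algorithms for the 0-extension problem. *SIAM J. Comput.*, 2005.
- I. Dinur. The PCP theorem by gap amplification. *J. ACM*, 2007.
- J. Fakcharoenphol, S. Rao, K. Talwar. A tight bound on approximating arbitrary metrics by tree metrics. *JCSS*, 2004.
- A. Hayrapetyan, D. Kempe, M. Pál, Z. Svitkina. Unbalanced graph cuts. *ESA*, 2005.
- R. Impagliazzo, R. Paturi, F. Zane. Which problems have strongly exponential complexity? *JCSS*, 2001.
- D. Karger, R. Motwani, G. Ramkumar. On approximating the longest path in a graph. *Algorithmica*, 1997.
- D. Kempe, J. Kleinberg, É. Tardos. Maximizing the spread of influence through a social network. *KDD*, 2003.
- J. Park, H. T. Pham. A proof of the Kahn–Kalai conjecture. *J. Amer. Math. Soc.*, 2024.
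- M. Thorup, U. Zwick. Approximate distance oracles. *J. ACM*, 2005.
- P. Whittle. Restless bandits: activity allocation in a changing world. *J. Appl. Probab.*, 1988.
- J. Xie, F. Zhang, K. Wang, X. Lin, W. Zhang. Minimizing the influence of misinformation via vertex blocking. arXiv:2302.13529, 2023.
- H. Zhang, Z. Sun, K. Wang. Networked restless multi-arm bandits with reinforcement learning. arXiv:2512.06274, 2025.
- P. Zhang, J.-Y. Cai, L. Tang, W. Zhao. Approximation and hardness results for label cut and related problems. *J. Comb. Optim.*, 2011.

## A Technical Appendices

### A.1 Notation and the Metric $d$

Set
$$L=\lceil\log n\rceil,\quad \kappa=\lfloor K^{1/8}\rfloor,\quad \lambda=\kappa^5,\quad \Lambda=\kappa^6,\quad J=25L^2.$$
Taking $C_0$ large ensures $L^{10}\le\kappa\le n^{1/8}$.

In proving Theorem 2 we discard all edges with $p_e<n^{-10}$. The probability that $\omega$ contains one is at most $n^{-8}$. Write $p_m(S)=\Pr[S\subseteq\omega^m]$ and $p(S)=p_1(S)$.

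The algorithm uses polynomially many Monte Carlo estimates of inverse-polynomial accuracy. All are correct except with probability $2^{-n}$, and the lemmas below assume this event. If a step cannot be completed, it returns an arbitrary answer.

Our metrics may vanish on distinct points. Given a metric $d$, a *jump* from $u$ to $v$ has length $d(u,v)$. For $S\subseteq E$, let $d_S(u,v)$ be the least length of a walk made of jumps and edges of $S$. Balls $B(\cdot,r)$ are closed and refer to $d$. Let $d^0$ equal $n^2$ on all distinct pairs.

We use two published results.

- **Padded partitions** (Călinescu et al., 2005; Fakcharoenphol et al., 2004). For an absolute constant $c_0$ and any $\Delta>0$, one can efficiently sample a partition of an $n$-point metric into parts of diameter at most $\Delta$, such that each ball of radius $\Delta/(c_0L)$ lies in one part with probability at least $1/2$.
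- **BK inequality** (van den Berg and Kesten, 1985). The probability that several increasing events are witnessed by pairwise disjoint sets of open edges is at most the product of their probabilities.

**Lemma 1.** *One can compute an integer-valued metric $d\le d^0$ such that:*

*(a) with probability at least $1-n^{-10}$, $d^0_{\omega^K}\le d$ on all pairs;*

*(b) $\Pr[d_{\omega^\Lambda}(u,v)<d(u,v)]\le2/\kappa$ for all $u,v$.*

*Proof.* Start with $d=d^0$ and estimate the probabilities in (b) to within $1/(2\kappa)$. If some estimate is at least $3/(2\kappa)$, decrease that distance by one, take the shortest-path closure, and repeat. After at most $n^4$ steps, (b) holds.

Each step is triggered by an event of probability at least $1/\kappa$ in $\omega^\Lambda$. Since $K\ge\kappa^2\Lambda$, that event fails in $\omega^K$ with probability at most $e^{-\kappa}$. If none fails, induction over the steps gives $d^0_{\omega^K}\le d$. ∎

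### A.2 Counting Routes

A *$(u,v,r)$-route* is an inclusion-minimal set $S\subseteq E$ with $d_S(u,v)\le r$. It is *short* if $|S|\le4L$. By minimality, a shortest simple path realizing $d_S(u,v)$ uses each edge of $S$ exactly once.

**Lemma 2.** *(a) For $m\le\Lambda$ and $E'\subseteq E$, summing over short $(u,v,r)$-routes $S\subseteq E'$ gives*
$$\sum_Sp_m(S)\le2\Pr[d_{\omega^m\cap E'}(u,v)\le r].$$

*(b) If $e$ belongs to a route and $a,b$ are positive integers with $ab\le\Lambda$, then $p_{ab}(e)\ge a\,p_b(e)/2$.*

*(c) With probability at least $1-n^{-20}$, every route contained in $\omega^\lambda$ has fewer than $L$ edges.*

*Proof.* (a) Given $S$, mark $u$, $v$ and the endpoints of its edges. Let $\mathcal E_S$ be the event that $S\subseteq\omega^m$ and $d_{\omega^m\setminus S}=d$ on all marked pairs. These two conditions are independent. By Lemma 1(b),
$$\Pr[\mathcal E_S]\ge p_m(S)\big(1-(8L+2)^2\cdot2/\kappa\big)\ge p_m(S)/2.$$

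On $\mathcal E_S$, let $S'\subseteq\omega^m$ be any $(u,v,r)$-route, and take a path realizing it. Deleting the edges of $S$ from this path leaves pieces with marked ends. Each piece can be replaced by a jump without increasing its length. Hence $d_{S\cap S'}(u,v)\le r$, and minimality gives $S'=S$. The events $\mathcal E_S$ are therefore disjoint, which proves (a).

(b) By minimality, $e$ is shorter than the jump between its ends. Lemma 1(b) gives $p_{ab}(e)\le2/\kappa<1/2$. Now use $p_{ab}(e)=1-(1-p_b(e))^a\ge\frac12\min(1,a\,p_b(e))$.

(c) Suppose a route has at least $L$ edges. The first $L$ edges on its path form a route for the ends and length of that initial segment, since otherwise the original route would not be minimal. That length is an integer below $n^2$. By (a) and (b), the expected number of such $L$-edge routes in $\omega^\lambda$ is at most $2n^4(2/\kappa)^L\le n^{-20}$. ∎

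### A.3 Choosing New Hubs

**Lemma 3.** *Given $T\subseteq V$ and $r>0$, one can compute $W\subseteq V$ with $|W|\le8|T|/\kappa$ and the following property. Let $V^\circ=V\setminus B(W,8Lr)$, and let $E^\circ$ be the set of edges inside $V^\circ$. For every $y\in V^\circ$, the variable*
$$N(y)=\#\{C\in T:d_{\omega^\lambda\cap E^\circ}(y,C)\le r\}$$
*has mean at most $2\kappa$.*

*Proof.* Start with $W=\varnothing$. Estimate the means for all $y\in V^\circ$ to within $\kappa/4$. If the largest estimate is at least $3\kappa/2$, add its vertex to $W$, update $V^\circ$ and $E^\circ$, and repeat. The bound on the means holds at termination. The points of $W$ are more than $8Lr$ apart. It remains to count them.

*Each chosen point often reaches many hubs.* When $y$ is chosen, its mean $m$ is at least $\kappa$, and all means in the current $V^\circ$ are at most $2m$. Condition on a route $S\subseteq E^\circ$ with $|S|<L$ being open. Any hub counted by $N(y)$ is then within distance $r$ of $y$ or of an endpoint of an edge of $S$, without using $S$. The conditional mean of $N(y)$ is therefore at most $2L\cdot2m$.

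Summing over hubs $C$ and $(y,C,r)$-routes, Lemma 2(a) and (c) give
$$\mathbb EN(y)^2\le1+2m\cdot4Lm\le9Lm^2.$$
By the Paley–Zygmund inequality, $\Pr[N(y)\ge\kappa/2]\ge1/(36L)$.

Put $\mu=36L\lambda$. Call $y\in W$ *heavy* if at least $\kappa/2$ hubs lie within $d_{\omega^\mu}$-distance $r$ of it. Each $y\in W$ is heavy with probability at least $1/2$.

*Chosen points rarely meet.* Join two points of $W$ when their $d_{\omega^\mu}$-distance is at most $2r$. Choose a maximal matching $M$ by a fixed rule. We claim that $\mathbb E|M|\le|W|/16$.

Reveal $100L$ independent copies of $\omega^\mu$, and note that $100L\mu\le\Lambda$. Let $d_j$ be the metric using jumps and the first $j$ copies, and put
$$s_j(y)=\sum_{z\in W}2^{-d_j(y,z)/(2r)}\in[1,n].$$
The matching of copy $j+1$ is independent of $d_j$. By Lemma 1(b), each of its pairs $yy'$ has $d_j(y,y')>8Lr$ with probability at least $1/2$.

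For such a pair, every $z$ contributes at most $n^{-2}$ to at least one of $s_j(y)$ and $s_j(y')$. Assume $s_j(y)\le s_j(y')$. Since $d_{j+1}(y,y')\le2r$,
$$s_{j+1}(y)\ge s_j(y)+\tfrac12s_j(y')-\tfrac1n\ge\tfrac54s_j(y).$$
No $s_j(y)$ ever decreases. Thus $\sum_y\log s_j(y)$ grows by at least $0.16\,\mathbb E|M|$ per copy in expectation. This sum lies in $[0,L|W|]$, which proves the claim.

In some outcome, at least $|W|/4$ points are therefore heavy and unmatched. By maximality of $M$, their sets of reachable hubs are disjoint. Hence $|W|\kappa/8\le|T|$. ∎

Write $T^\circ=T\cap V^\circ$. Fix $A\in T^\circ$. For $C$ in any subset of $T$, choose thresholds $r_C\le r$ with $r_C<d(A,C)$. The corresponding routes are nonempty. Lemmas 2 and 3 give
$$\sum_C\ \sum_{\substack{S\subseteq E^\circ\text{ a short}\\(A,C,r_C)\text{-route}}}4^{|S|}p(S)\le\frac8\lambda\cdot2\cdot2\kappa=32\kappa^{-4}.\tag{1}$$

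An edge set $\Omega$ has a *shortcut from $A$ to $C$* if $d_\Omega(A,C)\le\min(r,d(A,C)-1)$. By (1) and Lemma 2(c),
$$\sum_{C\in T}\Pr[\omega\cap E^\circ\text{ has a shortcut from }A\text{ to }C]\le\kappa^{-3}.\tag{2}$$

### A.4 Assigning Owners

A vertex $u$ is *$\sigma$-tied to $A$* in $\Omega$ if there are disjoint, possibly empty, sets $S_1,S_2\subseteq\Omega$ with $d_{S_1}(A,u)+d_{S_2}(A,u)\le\sigma$.

**Lemma 4.** *In the setting of Lemma 3, let $0<\sigma\le r/J$. One can compute a map $o:V\to V$ such that, for each $A\in T^\circ$,*
$$\Pr[\text{some }u\text{ is }\sigma\text{-tied to }A\text{ in }\omega\cap E^\circ\text{ and }d(o(u),A)>2J\sigma]\le\kappa^{-3}.$$

*Proof.* We first show that a map exists with radius $J\sigma$ and probability $\kappa^{-3}/10$.

*Step 1: prune the loops.* A *loop of $A$* is a set $O\subseteq E^\circ$ of at most $2L$ edges such that some closed walk through $A$, of length at most $\sigma$, consists of jumps and of each edge of $O$ exactly once.

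Let $\mathcal R_A$ be the set of short $(A,C,j\sigma)$-routes in $E^\circ$, over all $1\le j\le J$ and all $C\in T$ with $d(A,C)>J\sigma$. For $X\subseteq E^\circ$ define
$$g_A(X)=\sum_{S\in\mathcal R_A,\ S\supseteq X}2^{|S|}p(S\setminus X).$$
By (1), $\sum_Xp(X)g_A(X)\le32J\kappa^{-4}$.

Initially all loops of $A$ *survive*. For the current survivors, define
$$b_A(X)=\Pr[O\setminus X\subseteq\omega\text{ for some surviving loop }O\supseteq X].$$
While some $X$ satisfies $0<b_A(X)\le2g_A(X)$, delete all surviving loops containing $X$.

The probability that a loop deleted at this step is open is $p(X)b_A(X)\le2p(X)g_A(X)$. Each $X$ is used at most once. So some deleted loop of $A$ is open with probability at most $64J\kappa^{-4}$. At termination, every subset $X$ of a surviving loop satisfies
$$b_A(X)>2g_A(X),\qquad b_A(X)\ge n^{-20L}.\tag{3}$$

*Step 2: distant hubs claim different vertices.* Say that $A$ *claims* $u$ if $d_O(A,u)\le\sigma/2$ for a surviving loop $O$ of $A$. Suppose that $A,C\in T^\circ$ claim the same vertex and $d(A,C)>J\sigma$.

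A *$j$-split* is an $(A,C,j\sigma)$-route with a partition $S=X_A\sqcup X_C$, where $X_A$ lies in a surviving loop of $A$ and $X_C$ lies in a surviving loop of $C$. Such a route is short. Its *value* is
$$2^{-|S|}\max\big(b_A(X_A),b_C(X_C)\big)\le1.$$
The two claiming loops together contain a $1$-split. By (3), its value is at least $2^{-24L^2}$. We show that, for $j<J$, every $j$-split yields a $(j+1)$-split of at least twice its value. Since $J=25L^2$, this is a contradiction.

By symmetry, suppose the maximum is $b_C(X_C)$. Let $O\supseteq X_C$ be any surviving loop of $C$. Form the multigraph union of the path realizing $S$ and the closed walk realizing $O$. Delete both copies of every edge of $X_C$. The only vertices of odd degree are $A$ and $C$, so they remain connected. The total length is at most $(j+1)\sigma$.

It follows that $X_A\cup(O\setminus X_C)$ contains an $(A,C,(j+1)\sigma)$-route $S'$. With $X=S'\cap X_A$, the partition $S'=X\sqcup(S'\setminus X)$ is a $(j+1)$-split, and $S'\in\mathcal R_A$. If $O\setminus X_C$ is open, then so is $S'\setminus X$.

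Let $\beta$ be the largest value of a $(j+1)$-split, so that $1\le2^{|S'|}\beta/b_A(X)$. Take a union bound over the distinct routes $S'$ obtained above, and group them by $X$. By (3),
$$b_C(X_C)\le\sum_{S'}p(S'\setminus X_A)\le\sum_X\frac{\beta\,g_A(X)}{b_A(X)}\le2^{|S|}\cdot\frac\beta2.$$
This is the required doubling.

Let $o^*(u)$ be a hub claiming $u$, or any vertex if there is none. Suppose $u$ is $\sigma$-tied to $A$. Shrink $S_1$ and $S_2$ to routes for their respective lengths. Outside the exceptional event of Lemma 2(c), their union is an open loop $O$ of $A$ with $d_O(A,u)\le\sigma/2$. If it survived, then $A$ claims $u$, so $d(o^*(u),A)\le J\sigma$. The failure probability is at most $64J\kappa^{-4}+n^{-20}\le\kappa^{-3}/10$.

*Step 3: compute a map.* Whether $u$ is tied to $A$ can be decided by a minimum-cost flow of value two, with unit capacities on edges and no capacity limit on jumps.

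Draw polynomially many samples of $\omega$. By Hoeffding's inequality, every empirical failure frequency is within $\kappa^{-3}/10$ of its probability. This holds simultaneously for all $A$, all $n^n$ maps, and both radii $J\sigma$ and $2J\sigma$.

Use linear programming to find distributions $\pi_u$ on $V$ and numbers $y_{A,i}\ge0$ such that:

- $y_{A,i}\ge1-\pi_u(B(A,J\sigma))$ whenever $u$ is tied to $A$ in sample $i$;
- for each $A$, the average of $y_{A,i}$ over the samples is at most $\kappa^{-3}/5$.

The map $o^*$ shows that this program is feasible. Let $o(u)$ be a hub whose $J\sigma$-ball has $\pi_u$-mass above $1/2$, or any vertex if there is none. If $d(o(u),A)>2J\sigma$, then $\pi_u(B(A,J\sigma))\le1/2$. Each failing sample thus has $y_{A,i}\ge1/2$. The true failure probability is at most $(2/5+1/10)\kappa^{-3}$. ∎

### A.5 Full Proof of Theorem 2

A *scale* is a power of two in $[1,n^2)$. There are at most $2L$ scales. A *scheme of load $a$ and error $\delta$* consists of random sets $T$ and $F_\rho$, one for each scale, that are independent of $\omega$ and satisfy:

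- **(S1)** $F_\rho\supseteq\{v:x_v\ge\rho\}$ and $\Pr[v\in F_\rho]\le ax_v/\rho$.
- **(S2)** Except with probability $\delta$, for every scale $\rho$, every open path $P$ avoiding $F_\rho\cup B(T,\rho)$ has its ends within $d_P$-distance $\rho$.

Here paths are simple, and $d_P$ uses only jumps and edges of $P$.

**Lemma 5.** *From a scheme of load $a\ge1$ and error $\delta$, one can compute a scheme $(T',F')$ of load $O(L^6)a$ and error $\delta+n^{-8}$, with $|T'|\le|T|/\sqrt\kappa$.*

*Proof.* For each scale $D$ we construct $F'_D$ and a set $W_D$ of size at most $8|T|/\kappa$. We then take $T'=\bigcup_DW_D$, which has the required size.

If $D<16L^4$, take $W_D=\varnothing$ and $F'_D=\{v:x_v\ge1\}$. This has load at most $16L^4$, and all remaining paths have length zero. Assume from now on that $D\ge16L^4$.

*Construction.* Put
$$r=\frac D{16L},\qquad\Delta=\frac r4,\qquad\theta=\frac\Delta{c_0L}.$$
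Let $\rho_0$ be the largest scale at most $r/L^3$. Then $\rho_0\le\theta/200$ and $23J\rho_0\le r$. Apply Lemma 3 to obtain $W_D$, $E^\circ$ and $T^\circ$. For each scale $\rho\le\rho_0$, apply Lemma 4 with $\sigma=23\rho$ to obtain a map $o_\rho$.

Sample $10L$ padded partitions of diameter $\Delta$. Except with probability $n^{-9}$, every ball $B(v,\theta)$ lies in one part of some partition. Let $f_i(v)$ be the distance from $v$ to the complement of its part in partition $i$, truncated at $\theta$. Each $f_i$ is $1$-Lipschitz.

Draw $\tau$ uniformly from $[\theta/3,2\theta/3]$, independently of everything else, and set
$$F'_D=F_{\rho_0}\cup\bigcup_{2\le\rho\le\rho_0}\big\{u\in F_{\rho/2}:|f_i(o_\rho(u))-\tau|\le50J\rho\text{ for some }i\big\}.$$
Property (S1) follows from
$$\Pr[u\in F'_D]\le\frac{ax_u}{\rho_0}+\sum_\rho\frac{2ax_u}\rho\cdot10L\cdot\frac{300J\rho}\theta=O(L^6)\frac{ax_u}D.$$

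*Rare events.* Call $H\in T^\circ$ *bad* in $\Omega\subseteq E^\circ$ if either:

- $\Omega$ has a shortcut from $H$ to some hub; or
- for some scale $\rho\le\rho_0$, a vertex $u$ is $23\rho$-tied to $H$ in $\Omega$ and $d(o_\rho(u),H)>46J\rho$.

By (2) and Lemma 4, $H$ is bad in $\omega\cap E^\circ$ with probability at most $3L\kappa^{-3}$.

For $A\in T^\circ$, let $\mathcal N(A)=T^\circ\cap B(A,2\Delta)$. Lemma 3 gives $|\mathcal N(A)|\le2\kappa$. For $A'\in T^\circ$, let $\mathcal E(A,A')$ be the increasing event that either:

- there is a shortcut from a hub in $\mathcal N(A)$ to $A'$; or
- $A'\in\mathcal N(A)$ and some hub in $\mathcal N(A)$ is bad.

In $\omega\cap E^\circ$ we have
$$\sum_{A'}\Pr[\mathcal E(A,A')]\le2\kappa^{-2}+12L\kappa^{-1}\le\tfrac12.\tag{4}$$

*Hops.* Assume that the event in (S2) holds for the old scheme. Let $P$ be an open path avoiding $F'_D\cup B(W_D,D)$. Its edges lie in $E^\circ$, and all hubs within $2\rho_0$ of it lie in $T^\circ$.

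Let $\rho\le\rho_0$. Suppose a subpath $Q$ avoids $F_\rho$ and its interior avoids $B(T,\rho)$. Each of its edges has length below $2\rho$. Applying (S2) to its interior shows that
$$\text{the ends of }Q\text{ are within }d_Q\text{-distance }5\rho.\tag{5}$$

Call $Q$ a *$\rho$-hop* if, in addition, its first and last vertices are within $2\rho$ of hubs $H$ and $C$ respectively. Then $d_Q(H,C)\le9\rho\le r$. If $Q$ has no shortcut from $H$ to $C$, it follows that $d(H,C)\le9\rho$, and so
$$\text{the ends of }Q\text{ are within }d\text{-distance }13\rho.\tag{6}$$

In that case, split $Q$ at any vertex $u$ and apply (5) to both parts. They join $u$ to $H$ with lengths at most $7\rho$ and $16\rho$. Hence $u$ is $23\rho$-tied to $H$. If $H$ is not bad in $Q$, then
$$d(o_\rho(u),H)\le46J\rho\quad\text{for every }u\in Q.\tag{7}$$

*Stages.* A *contact* is a vertex of $P$ in $B(T,\rho_0)$. Assign to each contact a nearest hub. The first *stage* starts at the first contact. A stage starting at $z$ ends at the first later contact $z'$ with $d(z,z')>\Delta$, and the next stage starts there.

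**Claim.** If the ends $z,z'$ of a stage have hubs $A,A'$, then the edges of the stage witness $\mathcal E(A,A')$.

Suppose they do not. The contacts split the stage into $\rho_0$-hops. The last hop starts within $\Delta$ of $z$, so its first hub lies in $\mathcal N(A)$ and has no shortcut to $A'$. By (6), all contacts of the stage lie within $\Delta+13\rho_0$ of $z$. Every hub within $2\rho_0$ of these contacts therefore lies in $\mathcal N(A)$. This includes $A'$, so no hub of $\mathcal N(A)$ is bad in the stage. Consequently (6) and (7) hold for every hop of the stage whose ends are contacts.

Choose $i$ such that $B(z,\theta)$ lies in one part of partition $i$, and write $f=f_i$. A *$\rho$-crossing* is a subpath of the stage such that:

- it avoids $F_\rho$;
- its ends are contacts in $B(T,2\rho)$;
- $f\ge\tau+30\rho$ at its first vertex and $f\le\tau-30\rho$ at its last.

A $\rho_0$-crossing exists. Indeed, $f(z)=\theta$, and $z'$ lies outside the part of $z$. By (6), the first contact outside that part has $f\le13\rho_0$. Since $\rho_0\le\theta/200$, the subpath from $z$ to that contact qualifies.

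Next, a $\rho$-crossing with $2\le\rho\le\rho_0$ contains a $\rho/2$-crossing. Let $z_0,\dots,z_m$ list, in order, its ends and its vertices in $B(T,\rho)$. These are contacts, and they split the crossing into $\rho$-hops. By (6), consecutive values of $f$ differ by at most $13\rho$.

Let $t$ be the first index with $f(z_t)\le\tau-15\rho$. Let $s<t$ be the last index with $f(z_s)\ge\tau+15\rho$. Then $0<s<t<m$, so $z_s,z_t\in B(T,\rho)$. Also $|f(z_j)-\tau|\le28\rho$ for $s\le j\le t$. By (7), every vertex $u$ of the subpath from $z_s$ to $z_t$ satisfies
$$|f(o_\rho(u))-\tau|\le28\rho+2\rho+46J\rho\le50J\rho.$$
Since $u\notin F'_D$, we conclude that $u\notin F_{\rho/2}$. This subpath is a $\rho/2$-crossing.

Repeating the argument gives a $1$-crossing. It avoids $F_1$, so it has length zero. Its edges thus join hubs near its two ends with length at most $4$. There is no shortcut between these hubs, so the ends are within $d$-distance $8$. But $f$ differs by at least $60$ between them. This contradiction proves the claim.

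*Conclusion.* The stages of $P$ are edge-disjoint. By (4) and the BK inequality, the probability that $10L$ consecutive events $\mathcal E(A_0,A_1),\mathcal E(A_1,A_2),\dots$ occur disjointly, for some sequence of hubs, is at most $n2^{-10L}\le n^{-9}$. Outside this event, every such path $P$ has fewer than $10L$ complete stages.

Each stage can be traversed by one jump of length at most $\Delta$ followed by one hop. By (5), it contributes at most $\Delta+5\rho_0\le2\Delta$ to $d_P$. The same bound holds for the initial and final remainders, and for a path with no contact. Hence the ends of $P$ are within $d_P$-distance $(10L+1)2\Delta\le D$. Summing the failure probabilities over all scales proves (S2). ∎

*Proof of Theorem 2.* The sets $T=V$ and $F_\rho=\{v:x_v\ge\rho\}$ form a scheme of load $1$ and error $0$. After $O(\log n/\log K)$ applications of Lemma 5, the hub set is empty. For large $C_0$ the load is at most $\alpha_K$. The load calculation uses only the independence of $\tau$, so it holds even if an estimate fails. Return $F_D$.

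By (S2), the ends of every open path $P$ avoiding $F_D$ are within $d_P$-distance $D$. Since $P\subseteq\omega^K$, Lemma 1(a) gives $d^0_{\omega^K}\le d_P$. A walk of length at most $D<n^2$ cannot use a $d^0$-jump between distinct vertices, so it lies in $\omega^K$. The failure probabilities sum to less than $n^{-5}$. ∎

### A.6 Full Proof of Theorem 1

Let $\omega^+$ be percolation with probabilities $\min(1,Kp_e)$. It can be coupled to contain $\omega^K$. For a nonnegative vector $y$, let $\ell_y(v)$ be the least value of $\sum_{u\in P}y_u$ over paths $P$ in $\omega^+$ from $I$ to $v$, or $\infty$ if there is none.

Draw polynomially many samples of $(I,\omega^+)$. Minimize the sample average of
$$\sum_vw_v\max(0,1-\ell_y(v))\quad\text{subject to }y\in[0,1]^V,\ \sum_vc_vy_v\le k.$$
Vertices of infinite cost have $y_v=0$. This is a linear program with a shortest-path separation oracle. At the indicator vector of an optimal set, its objective is a sample estimate of $\mathrm{OPT}_K$.

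Put $x_v=\lfloor n^2y_v\rfloor$ and choose $D$ as in Algorithm 1. If $\ell_x(v)\le D$, then $\ell_y(v)\le(D+n)/n^2\le\varepsilon/2$. The sample average of $\sum_vw_v\mathbf 1[\ell_x(v)\le D]$ is therefore at most $1+\varepsilon$ times the value of the program.

By Hoeffding's inequality, these averages are accurate to within $n^{-2}$ for all $(n^2+1)^n$ vectors $x$ simultaneously, and so is the estimate of $\mathrm{OPT}_K$. Thus
$$\sum_vw_v\Pr[\ell_x(v)\le D]\le(1+\varepsilon)\mathrm{OPT}_K+3n^{-2}.$$

Apply Theorem 2. Outside its failure event, every infected vertex $v$ has $\ell_x(v)\le D$. For an initially infected vertex this holds because $v\notin F$ implies $x_v<D$. For any other vertex it holds because the edge length of a nontrivial path is at least its vertex sum. This proves the infection bound.

Finally, $\mathbb E\,c(F)\le\alpha_Kn^2k/D\le8\alpha_Kk/\varepsilon$. ∎

### A.7 Full Proof of Theorem 3

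We use the sparsification lemma (Impagliazzo et al., 2001) and the quasi-linear PCP theorem (Dinur, 2007). Under the hypothesis, for some $\delta>0$, no randomized $2^{O(\sqrt m)}$-time algorithm distinguishes satisfiable $m$-clause 3-CNF formulas from those in which at most $(1-\delta)m$ clauses can be satisfied.

The standard reduction gives a graph $\Gamma$ on $N=3m$ vertices. Its minimum vertex cover has size $2m$ in the YES case and at least $(2+\delta)m$ in the NO case. Put $b=5m$ and $\gamma_0=1+\delta/5$. Fix a constant $h\ge3$ such that
$$\gamma=\gamma_0(1-1/h)(1-2/h)>1.$$
Set
$$n=2^{\lceil\sqrt N\rceil},\qquad q^{-1}=64h(2N^2K)^{2h},\qquad M=64h\,q^{-(2h-3)}.$$

*Blocks.* A block has terminals $s,t$ and two vertices $v',v''$ for each $v\in\Gamma$. It has *slots* $sv'$, $v'v''$ and $v''t$, which will be filled with two-terminal networks. It also has *weak* edges of probability $q$:

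- $sv'$ and $v''t$ for every $v$;
- $u'v''$ for each edge $uv$ of $\Gamma$, in one orientation;
- a separate two-edge path from $s$ to $t$.

Call a path $sv'v''t$ or $su'v''t$ *cheap* if it uses two slots and one weak edge.

Suppose a set of slots meets every cheap path. For each $v$, it contains the middle slot or both outer slots. The vertices for which it contains an outer slot form a vertex cover, and each of them contributes at least two slots. In the NO case the set therefore has at least $\gamma_0b$ slots.

In the YES case, close both outer slots for the vertices of a minimum cover, and close the middle slot for all other vertices. This closes $b$ slots. No single weak edge joins the remaining slot components of $s$ and $t$. Every remaining $s$–$t$ path thus uses at least two weak edges.

*Recursion.* Let $G_0$ be a two-edge path of probability-one edges whose middle vertex costs $1$. All other vertices in the construction have infinite cost, and all weights are $1$. Let $G_{i+1}$ consist of $M$ parallel chains of $h$ blocks each, with a copy of $G_i$ in every slot. We prove two statements by induction.

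- **YES:** some set of cost $(Mhb)^i$ reduces the connection probability of $G_i$ to at most $q^2$, even with slack $K$.
- **NO:** every set of cost below $(\gamma Mhb)^i$ leaves connection probability at least $1/2$, without slack.

Both are clear for $i=0$.

For YES, use the inductive solution in the $b$ chosen slots of each block. A block has at most $N^2$ slots and weak edges. It conducts with probability at most $(N^2Kq)^2+N^2q^2\le(2N^2Kq)^2$. So $G_{i+1}$ conducts with probability at most $M(2N^2Kq)^{2h}=q^2$.

For NO, call a slot *broken* if cost at least $(\gamma Mhb)^i$ is spent in it. Fewer than $\gamma Mhb$ slots are broken. Hence fewer than $M(1-1/h)$ chains have $h-2$ blocks whose broken slots meet all cheap paths. Each of the other chains has three blocks with an unbroken cheap path. Using the two-edge path in its remaining blocks, such a chain conducts with probability at least
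$$(q/4)^3q^{2(h-3)}=h/M.$$
There are at least $M/h$ such chains, so one conducts with probability at least $1-1/e$.

*Final network.* Put
$$i=\Big\lfloor\frac{\log n}{12h\log(1/q)}\Big\rfloor,\qquad j=\Big\lceil\frac{\log n}{\log(1/q)}\Big\rceil.$$
Since $N\le K^2$, both are $\Theta(\log n/\log K)$ when $c$ is small. The network $G_i$ has at most $q^{-3hi}\le n^{1/4}$ vertices.

Join an infected source to a sink by $2^{j+1}$ parallel chains, each made of $j$ copies of $G_i$. This uses at most $\sqrt n$ vertices. Attach all remaining vertices to the sink by probability-one edges. Set $k=2^{j+1}j(Mhb)^i$.

In the YES case, budget $k$ reduces the probability of reaching the sink to at most $2^{j+1}q^{2j}\le1/n$. Hence $\mathrm{OPT}_K\le\sqrt n+1$.

In the NO case, suppose $c(F)<k\gamma^i/(2j)$. Then at least $2^j$ chains receive cost below $(\gamma Mhb)^i$. Each conducts with probability at least $2^{-j}$, so $\mathrm{Inf}(F)\ge n/3$.

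For small $c$ we have $\gamma^i/(2j)>4n^{c/\log K}$. By Markov's inequality, the assumed algorithm would, in the YES case, return a set of cost below $k\gamma^i/(2j)$ with $\mathrm{Inf}(F)\le n/10$ with probability at least $1/2$. Sampling verifies this. We could then distinguish the two cases in time $2^{O(\sqrt m)}$, a contradiction. ∎

### A.8 Full Proof of Theorem 4

In label cut, each edge has a label. The task is to choose the fewest labels whose edges separate $s$ from $t$. It is NP-hard to approximate within $2^{\log^{1-\varepsilon}m}$ for every fixed $\varepsilon>0$, where $m$ is the input size (Zhang et al., 2011). Replace any undirected edge by two arcs with the same label.

For each arc $e$, choose an $h$-element set $Z_e\subseteq[2h]$, where $h=O(\log m)$, such that $|Z_e\setminus Z_f|\ge10\log m$ for $e\ne f$. To obtain these sets, construct a binary code of this distance greedily and append to each word its complement.

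For each label, create a cube $\{0,1\}^{2h}$ of unit-cost vertices. All other vertices have infinite cost, and all weights are $1$. Replace each arc $e=(u,v)$ as follows.

- Create a *row* vertex for each assignment to the coordinates in $Z_e$, and a *column* vertex for each assignment to the other coordinates.
- Add arcs of probability $m2^{-h}$ from $u$ to every row and from every column to $v$.
- In the cube of $e$'s label, add probability-one arcs from each row to the points consistent with it, and from each point to its column.

Infect $s$. Attach out-neighbors to $t$ by probability-one arcs until the number of vertices has grown by a factor $m^4$. The final size $n$ is polynomial in $m$.

Suppose we remove the cubes of a label cut, and take slack $K=m$. Infection can reach $t$ only if, for some arcs $e\ne f$ with the same label, a row of $e$ with an open incoming arc is consistent with a column of $f$ with an open outgoing arc. Consistency requires agreement on $Z_e\setminus Z_f$. The expected number of such pairs is at most $m^2(Km)^2m^{-10}=m^{-4}$. The expected outbreak is therefore at most $2n/m^4$.

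Conversely, suppose the labels whose cubes are at least half removed do not form a cut. Take an $s$–$t$ path avoiding those labels. For each of its arcs, at least a third of the rows retain at least a quarter of their points. That arc transmits with probability at least $1-e^{-m/3}-e^{-m/4}$. The expected outbreak is thus at least $n/2$.

Try every possible label budget, multiplied by $2^{2h}$. By Markov's inequality, an $(\alpha,m,m)$-approximation yields, with constant probability, an $O(\alpha)$-approximation for label cut. Since $m\ge n^c$ for a constant $c>0$, the theorem follows. ∎
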